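# Closed-Form Blind Separation with Cumulants of Unbounded Order: Light-Tailed Real Mixtures in Unknown Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closed-form blind source separation has mostly been confined to two sources and to cumulants of order three or four, higher orders being thought too noisy. We study ratios of sample cumulants whose order grows with the sample size $T$. The data are i.i.d. and have all exponential moments. Each source moment generating function is assumed to have a complex zero, as holds for every bounded source. A single sweep of plane rotations then estimates an invertible mixing matrix of any size. If the zeros nearest to the origin are simple, the error is $O_P(T^{-1/2})$ *simultaneously for all orders above $C\log T$*. Otherwise the same rate is reached up to logarithmic factors. The estimator tolerates non-Gaussian, spatially dependent interference, independent of the sources, below an explicit level. No method tolerates a higher level, and moments of bounded order do not determine the mixture at any positive level. We also show that the pairwise fourth-order EML method can be trapped far from separation when there are nine or more sources of mixed kurtosis signs.

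**Keywords:** blind source separation, closed-form estimators, higher-order statistics, multiuser interference, performance analysis.

## 1. Introduction

### 1.1. Problem and Motivation

In blind source separation (BSS) one observes

$$\boldsymbol y=\boldsymbol M\boldsymbol x+\boldsymbol\nu . \tag{1}$$

The sources $x_1,\dots,x_q$ are independent, the real $q\times q$ matrix $\boldsymbol M=[\boldsymbol m_1,\dots,\boldsymbol m_q]$ is invertible, and the noise $\boldsymbol\nu$ is independent of $\boldsymbol x$. The goal is to find the columns of $\boldsymbol M$ up to scale and order. In a cellular receiver, $\boldsymbol\nu$ contains the users of neighbouring cells, so it is neither Gaussian nor independent across sensors.

Zarzoso and Nandi [17] unified the closed-form estimators for two noiseless sources and constructed one estimator at every cumulant order. They left four questions open:

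1. Do estimation errors make high orders useless?
2. Can cumulants involving more than two signals replace the pairwise iteration used for many sources?
3. What is the effect of noise?
4. Their extended maximum likelihood (EML) estimator, applied pair by pair, succeeded in all their experiments although it has no valid global contrast. Is it reliable?

### 1.2. Earlier Solutions

The classical methods for many sources rely on an eigendecomposition [2] or on repeated Jacobi sweeps [3]. Recent work proves convergence of modified Jacobi iterations [10, 13], and the absence of spurious maxima when all kurtoses are equal [9]. Methods based on cumulants or on the characteristic function can be made insensitive to Gaussian noise [8, 14, 16]. For unknown noise that splits into two independent blocks, identifiability is proved in [6].

Several ingredients used here are known. Slopes were estimated by cumulant ratios in [7], and one step of the super-exponential method [12] has the same form. Extracting sources one at a time goes back to [4]. That high-order cumulants are governed by the nearest zeros of the generating function is the principle behind Bernoulli's root-finding method, and it is exploited in statistical physics [5].

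The closest idea is the Lee–Yang zero method for collective flow in nuclear collisions [1]. There the infinite-order limit suppresses unwanted correlations and has a finite statistical error. In BSS, Xiao et al. [15] note that the zero lines of the characteristic function are normal to the mixing columns. They use a known real zero, with a supplied search window, for local estimation.

Our estimator locates no zero and needs no knowledge of the source laws. Its error bound holds uniformly over the finite orders that one actually computes.

### 1.3. Aim and Structure

Section 2 introduces the measure of signal strength on which the results depend. Section 3 presents the estimator and the main theorems, which address the first three questions for light-tailed signals. Section 4 shows that the admissible interference level is optimal and that the required order is nearly so. Section 5 answers the fourth question in the negative, and Section 6 concludes. The two appendices hold the asymptotic analysis and the remaining proofs.

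By *closed form* we mean an explicit formula, with comparisons, that involves no iteration to convergence, root finding or eigendecomposition. The length of the formula grows with the order.

### 1.4. Nomenclature and Notational Conventions

We write $j=\sqrt{-1}$, and $\angle$ for the principal argument. The data are $T$ i.i.d. copies of $\boldsymbol y$. A hat on a moment or cumulant refers to the empirical distribution, without bias correction. The $r$th cumulant of a scalar $X$ is $\kappa_r(X)$, and its kurtosis is $\kappa_4(X)$.

A random vector is *light-tailed* if $\mathrm E\,\mathrm e^{t\|\cdot\|}<\infty$ for all $t>0$. **All signals and noises in this paper are light-tailed.** The model is fixed as $T\to\infty$, and constants may depend on it.

## 2. The Strength of a Signal

The *dominant zeros* of $X$ are the complex zeros of $\mathrm E\,\mathrm e^{tX}$ of smallest modulus. The *strength* $S(X)$ is the reciprocal of that modulus, with $S(X)=0$ if there is no zero. We write $\mu(X)$ for the largest multiplicity of a dominant zero.

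Generating functions of independent variables multiply. Hence

$$S(aX)=|a|S(X),\qquad S(X+Y)=\max\{S(X),S(Y)\}\quad\text{for independent }X,Y. \tag{2}$$

Also $S(X)\le\frac2\pi\|X\|_\infty$, because $\operatorname{Re}\mathrm e^{tX}>0$ when $|tX|<\pi/2$.

Gaussian variables have strength zero. Conversely, suppose $\mathrm E\,\mathrm e^{cX^2}<\infty$ for some $c>0$. The generating function then has order at most two, so Hadamard's factorization theorem gives $S(X)>0$ unless $X$ is Gaussian or constant. In particular, every nonconstant bounded source has positive strength. Equiprobable binary and PAM sources, and uniform sources, have exactly two dominant zeros, which are simple and purely imaginary.

When all $S(x_k)>0$, the *interference level* of model (1) is

$$\rho=\sup_{\boldsymbol v\ne\boldsymbol 0}\ \frac{S(\boldsymbol v^{\mathrm T}\boldsymbol\nu)}{\max_k S(x_k)\,|\boldsymbol v^{\mathrm T}\boldsymbol m_k|}. \tag{3}$$

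Let $\mathcal K$ be the interior of the convex hull of the points $\pm S(x_k)\boldsymbol m_k$. By (2), $\rho<1$ whenever $\boldsymbol\nu$ is a finite sum of independent terms of the following kinds:

- a Gaussian vector with any covariance;
- an interferer $\boldsymbol g\,x'$ with $S(x')\boldsymbol g\in\mathcal K$;
- an arbitrary random vector with values in a compact subset of $\frac\pi2\mathcal K$.

The condition $\rho<1$ therefore limits neither the number of interferers nor their total power.

## 3. A Closed-Form Estimator of Unbounded Order

### 3.1. One Column

Choose $\boldsymbol v\in\mathbb R^q$ and form the reference signal $s=\boldsymbol v^{\mathrm T}\boldsymbol y$. Let

$$\hat{\boldsymbol c}_r=\widehat{\operatorname{Cum}}[\boldsymbol y,\underbrace{s,\dots,s}_{r-1}],\qquad\text{so that}\quad \hat\kappa_r(s)=\boldsymbol v^{\mathrm T}\hat{\boldsymbol c}_r .$$

Given a nominal order $n$, define

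$$\hat r=\arg\max_{n\le r\le2n}\left|\frac{\hat\kappa_r(s)}{(r-1)!}\right|^{1/r},\qquad \hat{\boldsymbol a}_n(\boldsymbol v)=\frac{\hat{\boldsymbol c}_{\hat r}}{\hat\kappa_{\hat r}(s)} . \tag{4}$$

Ties are broken arbitrarily, and the estimate is arbitrary if its denominator vanishes. The choice of $\hat r$ avoids orders at which the cumulant happens to be small. It plays the role of the largest-modulus rule in [17].

**THEOREM 1.** *Let $\boldsymbol y=\boldsymbol m x+\boldsymbol w$, with $x$ and $\boldsymbol w$ light-tailed and independent. Suppose that*

$$S(\boldsymbol v_0^{\mathrm T}\boldsymbol w)<S(x)\,|\boldsymbol v_0^{\mathrm T}\boldsymbol m| . \tag{5}$$

*Put $\boldsymbol a(\boldsymbol v)=\boldsymbol m/(\boldsymbol v^{\mathrm T}\boldsymbol m)$ and $\mu=\mu(x)$. There are a neighbourhood $\mathcal V$ of $\boldsymbol v_0$ and a constant $C$ with the following properties.*

*(a) If $\mu=1$, then*

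$$\sup_{n\ge C\log T}\ \sup_{\boldsymbol v\in\mathcal V}\|\hat{\boldsymbol a}_n(\boldsymbol v)-\boldsymbol a(\boldsymbol v)\|=O_P(T^{-1/2}).$$

*(b) For any $\mu$, if $n\ge C\log T$ and $n^\mu=o(\sqrt T)$, then*

$$\sup_{\boldsymbol v\in\mathcal V}\|\hat{\boldsymbol a}_n(\boldsymbol v)-\boldsymbol a(\boldsymbol v)\|=O_P(n^{\mu-1}T^{-1/2}).$$

Part (a) puts no upper limit on the order, which may far exceed the number of samples. The sample cumulants need not then be close to their true values. The theorem holds because the large errors are common to the numerator and denominator of (4).

### 3.2. All Sources in a Single Sweep

Start from an orthogonal matrix $\boldsymbol U$ with rows $\boldsymbol u_1^{\mathrm T},\dots,\boldsymbol u_q^{\mathrm T}$. No whitening is required. For $i=1,\dots,q$:

1. Set $\hat{\boldsymbol m}_i=\hat{\boldsymbol a}_n(\boldsymbol u_i)$.
2. For $l=i+1,\dots,q$, rotate

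$$\boldsymbol u_i+j\boldsymbol u_l\leftarrow\mathrm e^{-j\theta}(\boldsymbol u_i+j\boldsymbol u_l),\qquad \theta=\angle\big[(\boldsymbol u_i+j\boldsymbol u_l)^{\mathrm T}\hat{\boldsymbol m}_i\big]. \tag{6}$$

Each pair is visited exactly once. The angle in (6) is the phase of a ratio of cumulants of three signals: the two being rotated and the reference. This phase is not divided by the order, so the $2\pi/n$ indeterminacy of [17] does not arise.

Let $\widehat{\boldsymbol M}_n=[\hat{\boldsymbol m}_1,\dots,\hat{\boldsymbol m}_q]$. At the end of the sweep $\boldsymbol U\widehat{\boldsymbol M}_n$ is upper triangular, and the separator $\widehat{\boldsymbol M}_n^{-1}$ follows by back-substitution. With the usual moment–cumulant recursion, the cost is $O(q^2n(T+n)+q^3)$ operations in exact arithmetic.

We measure the error by

$$\mathcal E_n=\min_{\pi,\lambda}\ \max_i\|\lambda_i\hat{\boldsymbol m}_i-\boldsymbol m_{\pi(i)}\|,$$

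where $\pi$ ranges over permutations and the $\lambda_i$ over real numbers.

**THEOREM 2.** *In model (1), let the sources and noise be light-tailed, with $S(x_k)>0$ for all $k$ and $\rho<1$. Put $\mu=\max_k\mu(x_k)$. For Haar-almost every initial $\boldsymbol U$ there is a constant $C$ such that:*

*(a) if $\mu=1$, then $\sup_{n\ge C\log T}\mathcal E_n=O_P(T^{-1/2})$;*

*(b) for any $\mu$, if $n\ge C\log T$ and $n^\mu=o(\sqrt T)$, then $\mathcal E_n=O_P(n^{\mu-1}T^{-1/2})$.*

A random $\boldsymbol U$ and $n=\lceil\log^2T\rceil$ thus serve for every such model, without knowledge of $C$, $\mu$ or the source laws. The kurtoses may have any signs and may all vanish.

### 3.3. Large-Sample Performance

For the usual communication alphabets, the limiting distribution does not depend on the order.

**THEOREM 3.** *In the setting of Theorem 1, let the dominant zeros of $x$ be a simple, purely imaginary pair. Let $C\log T\le n=o(\sqrt T)$. Let $\hat{\boldsymbol v}\to\boldsymbol v_0$ in probability, where $\hat{\boldsymbol v}$ may depend on the data. Put*

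$$s=\boldsymbol v_0^{\mathrm T}\boldsymbol y,\qquad \boldsymbol d=\boldsymbol y-\boldsymbol a(\boldsymbol v_0)s,\qquad \omega=\frac1{S(s)},\qquad \boldsymbol b_0=\frac{\mathrm E[\boldsymbol d\,\mathrm e^{j\omega\boldsymbol v_0^{\mathrm T}\boldsymbol w}]}{\mathrm E[\mathrm e^{j\omega\boldsymbol v_0^{\mathrm T}\boldsymbol w}]}.$$

*Then $\sqrt T\,(\hat{\boldsymbol a}_n(\hat{\boldsymbol v})-\boldsymbol a(\hat{\boldsymbol v}))$ converges in distribution to $\mathrm N(\boldsymbol 0,\mathrm E[\boldsymbol\psi\boldsymbol\psi^{\mathrm T}])$, where*

$$\boldsymbol\psi=\operatorname{Re}\frac{(\boldsymbol d-\boldsymbol b_0)\,\mathrm e^{j\omega s}}{\mathrm E[s\,\mathrm e^{j\omega s}]} . \tag{7}$$

*A Binary User in Gaussian Noise*

Take $x=\pm1$ equiprobable, $\boldsymbol w\sim\mathrm N(\boldsymbol 0,\sigma^2\boldsymbol I)$, and $\boldsymbol v=\boldsymbol m$ of unit length. Each estimator below has asymptotic covariance $\sigma^2(\boldsymbol I-\boldsymbol m\boldsymbol m^{\mathrm T})/T$ times the stated factor (Appendix A.5).

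| Estimator | Factor | $\sigma^2=0.1$ | $\sigma^2=1$ |
|---|---|---|---|
| Least squares, symbols known | $1$ | 1 | 1 |
| Order four, $\hat{\boldsymbol c}_4/\hat\kappa_4$ | $1+\frac92\sigma^4+\frac32\sigma^6$ | 1.047 | 7 |
| Unbounded order | $\cosh(\pi^2\sigma^2/4)$ | 1.031 | 5.94 |

In this example unbounded order is more accurate than order four at every signal-to-noise ratio of 0 dB or more. At very low ratios it is much less accurate, since its variance grows exponentially with the interference power in the reference.

## 4. Limits of Any Method

**THEOREM 4.** *Fix $q\ge2$, an invertible $\boldsymbol M$, light-tailed sources scaled so that $S(x_k)=1$, and $\varepsilon>0$. Let $\boldsymbol M_\eta$ be $\boldsymbol M$ with its first column replaced by $\boldsymbol m_1+\eta\boldsymbol m_2$.*

*(a) There are two models, with matrices $\boldsymbol M$ and $\boldsymbol M_\varepsilon$ and interference levels at most $1+\varepsilon$, in which $\boldsymbol y$ has the same law.*

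*(b) There is a constant $K$ such that, for every $n\ge1$, there are two models with matrices $\boldsymbol M$ and $\boldsymbol M_\eta$, where $\eta=K^{-n}/n!$, and with noises supported in $[-\varepsilon,\varepsilon]^q$, in which $\boldsymbol y$ has the same moments up to order $n$.*

By (a), the threshold 1 in Theorem 2 cannot be raised for any estimator, even one that knows the source laws.

By (b), any method that is a function of the moments up to a fixed order is asymptotically biased under some arbitrarily weak noise. This includes all the estimators of [17]. To reduce the worst-case bias to $O(T^{-1/2})$ one needs

$$n\ge\left(\tfrac12-o(1)\right)\frac{\log T}{\log\log T}.$$

The order $C\log T$ in Theorem 2 is within a factor $O(\log\log T)$ of this bound.

## 5. The Pairwise Fourth-Order Alternative

One might hope that, without noise, iterating the EML estimator over pairs would suffice. Let $\boldsymbol G$ be the orthogonal matrix that takes the unit-variance sources to the current outputs, and let $C_{abcd}$ be the output cumulants. Define

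$$\begin{aligned}\xi_{ab}&=C_{aaaa}-6C_{aabb}+C_{bbbb}+4j\,(C_{aaab}-C_{abbb}),\\ \gamma_{ab}&=C_{aaaa}+2C_{aabb}+C_{bbbb}.\end{aligned}$$

An EML step counter-rotates the pair $(a,b)$ by $\frac14\angle(\xi_{ab}\operatorname{sign}\gamma_{ab})$. It separates two sources exactly whenever their kurtosis sum is nonzero [17].

**THEOREM 5.** *For every $q\ge9$ there are bounded sources, with every pairwise kurtosis sum nonzero, and a nonempty open set of initial matrices $\boldsymbol G$ with the following property. Whatever sequence of pairs is used, no output of the EML iteration ever carries 40% or more of the power of source 9. This remains true when the cumulant tensor is replaced by any sufficiently close estimate.*

For $q=9$, one may take eight binary users and one ternary user that is active a fraction $8/101$ of the time. These sources have simple dominant zeros, so Theorem 2(a) applies to the same mixtures.

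## 6. Summary, Conclusions and Outlook

For light-tailed sources of positive strength, one closed-form sweep estimates a square mixture of any size, at every interference level below the identifiability threshold. When the dominant zeros are simple, it has the parametric rate at all sufficiently high orders. By contrast, bounded orders are biased by weak non-Gaussian noise, and pairwise EML can fail without any noise.

The results have three main limitations. They do not cover exponential or heavier tails. The constants are not uniform over models and can be exponentially large in the interference power, so no sample bound polynomial in $q$ is claimed. Finally, rounding errors have not been analysed and no simulations are reported.

## Appendix A. Asymptotic Performance Analysis

We use Cauchy's estimates, the residue theorem and Rouché's theorem in their standard forms [11].

### A.1. An Exact Error Formula

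*Normalization.* Replacing $\boldsymbol v$ by $\lambda\boldsymbol v$ leaves $\hat r$ unchanged and divides both $\hat{\boldsymbol a}_n$ and $\boldsymbol a$ by $\lambda$. A scale factor can also be moved from $x$ to $\boldsymbol m$. We may therefore assume $S(x)=1$ and $\boldsymbol v^{\mathrm T}\boldsymbol m=1$, so that $\boldsymbol a(\boldsymbol v)=\boldsymbol m$.

Let $\Phi(\boldsymbol u)=\mathrm E\,\mathrm e^{\boldsymbol u^{\mathrm T}\boldsymbol y}$ for $\boldsymbol u\in\mathbb C^q$, and let

$$F(t)=\Phi(t\boldsymbol v)=\mathrm E\,\mathrm e^{tx}\cdot\mathrm E\,\mathrm e^{t\boldsymbol v^{\mathrm T}\boldsymbol w}.$$

The distinct dominant zeros $\zeta_1,\dots,\zeta_L$ of $x$ lie on the unit circle. Call their multiplicities $\mu_i$. By (5) and continuity, we can choose $R>1$ and a compact neighbourhood $\mathcal V$ of $\boldsymbol v_0$ so that, on $|t|\le R$, the first factor has no other zeros and the second has none. All bounds below are uniform over $\boldsymbol v\in\mathcal V$, and their constants do not depend on $n$, $r$ or $T$.

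*Sampling error.* Fix a closed polydisc, centred at the origin, whose interior contains all these points $t\boldsymbol v$. Let $\delta$ be the maximum of $|\hat\Phi-\Phi|$ on it. Cauchy's formula bounds $\delta$ by a constant times the average of $|\hat\Phi-\Phi|$ over the torus of twice the radius. Since

$$\mathrm E|\hat\Phi(\boldsymbol u)-\Phi(\boldsymbol u)|^2\le T^{-1}\,\mathrm E\,\mathrm e^{2\|\boldsymbol u\|\|\boldsymbol y\|},$$

we obtain

$$\delta=O_P(T^{-1/2}). \tag{8}$$

The first and second derivatives of $\hat\Phi-\Phi$ at the points $t\boldsymbol v$ are $O(\delta)$.

*Cancellation.* The residual $\boldsymbol d=\boldsymbol y-\boldsymbol m s=\boldsymbol w-\boldsymbol m\boldsymbol v^{\mathrm T}\boldsymbol w$ does not involve $x$. By independence,

$$\mathrm E[\boldsymbol d\,\mathrm e^{ts}]=F(t)\,\boldsymbol b(t),\qquad \boldsymbol b(t)=\frac{\mathrm E[\boldsymbol d\,\mathrm e^{t\boldsymbol v^{\mathrm T}\boldsymbol w}]}{\mathrm E[\mathrm e^{t\boldsymbol v^{\mathrm T}\boldsymbol w}]},$$

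and $\boldsymbol b$ is holomorphic and bounded on $|t|\le R$. Define

$$\boldsymbol\Delta(t)=\hat{\mathrm E}\big[(\boldsymbol d-\boldsymbol b(t))\,\mathrm e^{ts}\big]=\nabla\hat\Phi(t\boldsymbol v)-\boldsymbol m\hat F'(t)-\boldsymbol b(t)\hat F(t). \tag{9}$$

This expression is linear in $\hat\Phi$ and vanishes when $\hat\Phi=\Phi$. Hence $\boldsymbol\Delta$ and its first derivatives in $t$ and $\boldsymbol v$ are $O(\delta)$.

Write $[h]_r$ for the coefficient of $t^{r-1}$ in $h(t)$. By the definition of cumulants,

$$\frac{\hat{\boldsymbol c}_r}{(r-1)!}=\left[\frac{\nabla\hat\Phi(t\boldsymbol v)}{\hat F(t)}\right]_r,\qquad \hat k_r:=\frac{\hat\kappa_r(s)}{(r-1)!}=\left[\frac{\hat F'}{\hat F}\right]_r .$$

Divide (9) by $\hat F$ and take coefficients. Whenever $\hat k_r\neq0$, this gives

$$\frac{\hat{\boldsymbol c}_r}{\hat\kappa_r(s)}-\boldsymbol m=\frac{[\boldsymbol b]_r+[\boldsymbol\Delta/\hat F]_r}{\hat k_r},\qquad [\boldsymbol b]_r=O(R^{-r}). \tag{10}$$

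### A.2. The Selected Order

**LEMMA 6.** *There is $c_0\in(0,1)$, depending only on the $\zeta_i$, with the following property. Let $n\ge L$ and $\varrho>0$. Let $\beta_1,\dots,\beta_L$ satisfy $|\beta_i-\zeta_i^{-1}|\le c_0$ and $\max_i|\beta_i|=1$. If*

$$\Big|\varrho^r\hat k_r+\sum_i\mu_i\beta_i^r\Big|\le c_0\qquad(n\le r\le2n),$$

*then $\varrho^{\hat r}|\hat k_{\hat r}|\ge c_0^2$.*

*Proof.* The power sums for $r=n,\dots,n+L-1$ are obtained by applying the Vandermonde matrix $(\beta_i^{\,l})_{0\le l<L}$ to the vector $(\mu_i\beta_i^n)_i$. This vector has norm at least one. The matrix has a uniformly bounded inverse when the $\beta_i$ are near the distinct points $\zeta_i^{-1}$.

So, if $c_0$ is small enough, the power sum has modulus at least $2c_0$ at one of these orders $r_0$. Then $\varrho^{r_0}|\hat k_{r_0}|\ge c_0$, and (4) gives

$$\varrho\,|\hat k_{\hat r}|^{1/\hat r}\ge c_0^{1/r_0}\ge c_0^{1/n}.$$

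Raise this to the power $\hat r\le2n$. ∎

### A.3. Proof of Theorem 1

Take $C=2/\log R$, so that $R^{-n/2}\le1/T$ for $n\ge C\log T$.

*(a)* Let $\delta$ be below a sufficiently small constant. By Rouché's theorem, $\hat F$ has exactly $L$ zeros $\hat\zeta_i$ in $|t|\le R$. They are simple and satisfy $\hat\zeta_i=\zeta_i+O(\delta)$. The numbers $|\hat F'(\hat\zeta_i)|$ and $\min_{|t|=R}|\hat F|$ are bounded away from zero. For $h$ holomorphic on the closed disc, the residue theorem applied to $t^{-r}h/\hat F$ gives

$$[h/\hat F]_r=-\sum_i\frac{h(\hat\zeta_i)}{\hat F'(\hat\zeta_i)}\,\hat\zeta_i^{-r}+O\Big(R^{-r}\max_{|t|=R}|h|\Big). \tag{11}$$

Put $\varrho=\min_i|\hat\zeta_i|$ and $\beta_i=\varrho/\hat\zeta_i$. For small $\delta$ we have $\varrho\le\sqrt R$. Taking $h=\hat F'$ in (11),

$$\varrho^r\hat k_r=-\sum_i\beta_i^r+O(R^{-r/2}).$$

Thus Lemma 6 applies to every $n$ above a fixed constant. Taking $h=\boldsymbol\Delta$ in (11) and substituting in (10),

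$$\hat{\boldsymbol a}_n-\boldsymbol m=\frac{\sum_i\beta_i^{\hat r}\,\boldsymbol\Delta(\hat\zeta_i)/\hat F'(\hat\zeta_i)+O(R^{-n/2})}{\sum_i\beta_i^{\hat r}+O(R^{-n/2})}. \tag{12}$$

The denominator equals $-\varrho^{\hat r}\hat k_{\hat r}$, so its modulus is at least $c_0^2$. Since $|\beta_i|\le1$, the error is $O(\delta+R^{-n/2})$. This holds for all large $n$ on a single event, namely that $\delta$ is small. Now apply (8).

*(b)* Let $\Omega$ be the disc $|t|\le R$ with the open discs $|t-\zeta_i|<1/n$ removed. For large $n$ we have $|F|\ge cn^{-\mu}$ on $\Omega$, with a constant $c>0$. On the small circles, $F'/F=O(n)$ and $|t|^{-r}\le16$ for $r\le2n$.

By (8), $n^\mu\delta=o_P(1)$. Hence $|\hat F|\ge|F|/2$ on $\Omega$ with probability tending to one. On that event,

$$[h/\hat F]_r=\frac1{2\pi j}\oint_{\partial\Omega}t^{-r}\,\frac{h}{\hat F}\,\mathrm dt .$$

The small circles have total length $O(1/n)$, and on them

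$$\frac{\boldsymbol\Delta}{\hat F}=O(n^\mu\delta),\qquad \frac{\hat F'}{\hat F}-\frac{F'}F=\frac{\hat F'-F'}{\hat F}-\frac{F'}F\cdot\frac{\hat F-F}{\hat F}=O(n^{\mu+1}\delta).$$

On the outer circle both quantities are $O(\delta)$. The function $F'/F$ has simple poles with residues $\mu_i$. Therefore, for $n\le r\le2n$,

$$[\boldsymbol\Delta/\hat F]_r=O(n^{\mu-1}\delta),\qquad \hat k_r=-\sum_i\mu_i\zeta_i^{-r}+O(n^\mu\delta+R^{-n}).$$

Apply Lemma 6 with $\varrho=1$ and $\beta_i=\zeta_i^{-1}$. Then (10) bounds the error by $O(n^{\mu-1}\delta+R^{-n})$. ∎

*Remark.* The $r$th-order complex centroid of [17] is $\xi_r=\kappa_r(z_1+jz_2)$, where $z_1,z_2$ are the exactly whitened signals. Suppose that $\mathrm E\,\mathrm e^{t(z_1+jz_2)}$ has simple dominant zeros $\zeta_i$, rescaled to the unit circle, so that (11) applies to it. Consider orders $C\log T\le r=o(\sqrt T)$ at which $|\sum_i\zeta_i^{-r}|$ stays bounded away from zero. There (11) gives $\hat\xi_r/\xi_r=1+O_P(r/\sqrt T)$. The estimator of [17] divides the phase by $r$. Given the source centroid, it therefore also has error $O_P(T^{-1/2})$, modulo $2\pi/r$.

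### A.4. Proof of Theorem 3

In the normalization of A.1 the zeros are $\pm j$. The empirical zeros form a conjugate pair, with $\hat\zeta_1=j+O(\delta)$. Since $n\delta=o_P(1)$, we have $\beta_1^{\hat r}=j^{-\hat r}+o_P(1)$.

An odd $\hat r$ would make the denominator of (12) $o_P(1)$, contrary to Lemma 6. So $\hat r$ is even with probability tending to one. Both $\beta_i^{\hat r}$ are then within $o_P(1)$ of the same sign, and (12) becomes

$$\hat{\boldsymbol a}_n-\boldsymbol m=\operatorname{Re}\frac{\boldsymbol\Delta(\hat\zeta_1)}{\hat F'(\hat\zeta_1)}+o_P(T^{-1/2}).$$

The function $\boldsymbol\Delta$ is $O(\delta)$-Lipschitz in $(t,\boldsymbol v)$. We may therefore replace $(\hat\zeta_1,\hat{\boldsymbol v})$ by $(j,\boldsymbol v_0)$, and $\hat F'$ by $F'$, at a cost of $o_P(T^{-1/2})$. By (9), what remains is the sample mean of the centred, square-integrable vector (7). The central limit theorem completes the proof. ∎

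### A.5. The Binary Example

Here $s=x+\sigma Z$ with $Z$ standard Gaussian. The residual $\boldsymbol d$ is centred and independent of $(x,Z)$, with covariance $\sigma^2(\boldsymbol I-\boldsymbol m\boldsymbol m^{\mathrm T})$. Thus

$$\omega=\pi/2,\qquad \boldsymbol b_0=\boldsymbol 0,\qquad \mathrm E[s\,\mathrm e^{j\omega s}]=j\,\mathrm e^{-\omega^2\sigma^2/2}.$$

Equation (7) gives $\boldsymbol\psi=\boldsymbol d\,x\cos(\omega\sigma Z)\,\mathrm e^{\omega^2\sigma^2/2}$, whose variance factor is $\cosh(\omega^2\sigma^2)$.

Least squares with known symbols has influence function $\boldsymbol d\,x$. At order four the influence function is $-\frac12\boldsymbol d\,(s^3-3(1+\sigma^2)s)$, and

$$s^3-3(1+\sigma^2)s=-2x+3\sigma^2x(Z^2-1)+\sigma^3(Z^3-3Z).$$

The three terms are orthogonal, so the factor is $(4+18\sigma^4+6\sigma^6)/4$.

Finally, the convex function $u\mapsto(\cosh(\pi^2u/4)-1)/u^2$ is below $\frac92+\frac32u$ as $u\to0$ and at $u=1$. It is therefore below it for all $0<u=\sigma^2\le1$.

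## Appendix B. Proofs

### B.1. Proof of Theorem 2

Fix a permutation $\pi$. Consider the *ideal sweep*, which uses $\boldsymbol m_{\pi(i)}/(\boldsymbol v_i^{\mathrm T}\boldsymbol m_{\pi(i)})$ in place of $\hat{\boldsymbol m}_i$. Here $\boldsymbol v_i$ is row $i$ at the start of stage $i$. Put

$$V_i=\{\boldsymbol m_{\pi(1)},\dots,\boldsymbol m_{\pi(i-1)}\}^\perp .$$

Let $\boldsymbol U$ be Haar distributed. We claim that, at the start of stage $i$, rows $i,\dots,q$ form a Haar-distributed orthonormal basis of $V_i$.

This is clear for $i=1$. Suppose it holds at stage $i$. Then $\boldsymbol v_i^{\mathrm T}\boldsymbol m_{\pi(i)}\ne0$ almost surely, and the rotations (6) send rows $i+1,\dots,q$ into $V_{i+1}$. Consider an orthogonal map of $V_i$ that fixes the projection of $\boldsymbol m_{\pi(i)}$ onto $V_i$. Applying it to rows $i,\dots,q$ changes neither their joint law nor the angles. Such maps act as the full orthogonal group of $V_{i+1}$, so the claim holds at stage $i+1$.

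The functionals $\boldsymbol v\mapsto\boldsymbol v^{\mathrm T}\boldsymbol m_{\pi(l)}$, $l\ge i$, are linear coordinates on $V_i$. Hence, almost surely, the numbers

$$S(x_{\pi(l)})\,|\boldsymbol v_i^{\mathrm T}\boldsymbol m_{\pi(l)}|,\qquad l\ge i,$$

are positive and distinct. Discard the exceptional null sets for all $i$ and all $q!$ permutations, and fix any remaining $\boldsymbol U$.

The vector $\boldsymbol v_i$ depends only on $\pi(1),\dots,\pi(i-1)$. We may therefore choose $\pi(i)$ recursively as the unique maximizer of $S(x_k)|\boldsymbol v_i^{\mathrm T}\boldsymbol m_k|$. By (2) and $\rho<1$, condition (5) holds at $\boldsymbol v_i$ with

$$x=x_{\pi(i)},\qquad \boldsymbol w=\boldsymbol\nu+\sum_{k\ne\pi(i)}\boldsymbol m_kx_k .$$

Let $\mathcal V_i$ be the neighbourhood given by Theorem 1, and let $C$ be the largest of the $q$ constants.

Suppose that the actual rows at the start of stage $i$ converge in probability to the ideal ones. This holds trivially for $i=1$. The actual reference $\hat{\boldsymbol v}_i$ then lies in $\mathcal V_i$ with probability tending to one. Since Theorem 1 is uniform over $\mathcal V_i$,

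$$(\hat{\boldsymbol v}_i^{\mathrm T}\boldsymbol m_{\pi(i)})\,\hat{\boldsymbol m}_i-\boldsymbol m_{\pi(i)}=O_P(n^{\mu-1}T^{-1/2}).$$

Throughout the stage $\boldsymbol u_i^{\mathrm T}\hat{\boldsymbol m}_i\ge1$, so the angles (6) are continuous functions of the rows and of $\hat{\boldsymbol m}_i$. The rows at stage $i+1$ therefore converge as well. When $\mu=1$, every step of this induction is uniform over $n\ge C\log T$. ∎

### B.2. Proof of Theorem 4

*(a)* Let $x'$ be a copy of $x_1$ independent of $\boldsymbol x$, and put $\boldsymbol m'=\boldsymbol m_1+\varepsilon\boldsymbol m_2$. Then

$$\boldsymbol M\boldsymbol x+\boldsymbol m'x'=\boldsymbol M_\varepsilon\,[x',x_2,\dots,x_q]^{\mathrm T}+(\boldsymbol m'-\varepsilon\boldsymbol m_2)\,x_1 .$$

Both sides are instances of (1). By the triangle inequality, both have level at most $1+\varepsilon$.

*(b)* Let $\boldsymbol\nu$ be uniform on the cube, with generating function $\Phi_\nu$, and let $f(t)=\mathrm E\,\mathrm e^{tx_1}$. For $0\le\eta\le1$, the function

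$$H(\boldsymbol u)=\Phi_\nu(\boldsymbol u)\left(\frac{f(\boldsymbol u^{\mathrm T}\boldsymbol m_1)}{f(\boldsymbol u^{\mathrm T}\boldsymbol m_1+\eta\,\boldsymbol u^{\mathrm T}\boldsymbol m_2)}-1\right)$$

is holomorphic and $O(\eta)$ on a fixed small polydisc. Below, $K_1,K_2,K_3$ are constants that do not depend on $n$ or $\eta$.

Define a real linear functional on polynomials by $\Lambda(\boldsymbol z^\alpha)=\partial^\alpha H(\boldsymbol 0)$. Then $\Lambda(1)=0$. By Cauchy's estimates, $|\Lambda(\boldsymbol z^\alpha)|\le\eta\,n!\,K_1^n$ for $|\alpha|\le n$.

Let $\ell_\alpha$, $|\alpha|\le n$, be the product Legendre polynomials, orthonormal for $\boldsymbol\nu$. Their number, their suprema on the cube and their absolute coefficient sums are all at most $K_2^n$. So the polynomial

$$p=\sum_{|\alpha|\le n}\Lambda(\ell_\alpha)\,\ell_\alpha$$

has mean zero and satisfies $|p|\le\eta\,n!\,K_3^n$ on the cube.

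Take $K=\max(1,K_3)$ and $\eta=K^{-n}/n!$. Then $1+p$ is a probability density relative to the law of $\boldsymbol\nu$. Let $\boldsymbol\nu'$ have this density. Its generating function agrees with $\Phi_\nu+H$ up to order $n$. Multiplying by the generating function of $\boldsymbol M_\eta\boldsymbol x$ shows that $\boldsymbol M_\eta\boldsymbol x+\boldsymbol\nu'$ and $\boldsymbol M\boldsymbol x+\boldsymbol\nu$ have the same moments up to order $n$. ∎

### B.3. Proof of Theorem 5

The EML step is unchanged when all kurtoses are multiplied by the same nonzero number. Symmetric sources on at most three points realize every kurtosis in $[-2,\infty)$. We may thus work with any convenient multiple of the kurtosis vector. For $q=9$ take $(1,\dots,1,-77/16)$. Multiplying it by $-2$ gives the example of Section 5.

*The fixed point.* Let $\tau=\sqrt2/5$ and $\boldsymbol 1=\boldsymbol e_1+\dots+\boldsymbol e_8$. Let $\boldsymbol G_*$ have the orthonormal rows

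$$\boldsymbol g_i=\boldsymbol e_i-\tfrac1{20}\boldsymbol 1+\tau\boldsymbol e_9\quad(i\le8),\qquad \boldsymbol g_9=-\tau\boldsymbol 1+\tfrac35\boldsymbol e_9 .$$

Its outputs carry 8% or 36% of the power of source 9. The cumulants $C_{abcd}=\sum_k\kappa_4(x_k)\,g_{ak}g_{bk}g_{ck}g_{dk}$ are invariant under permutations of $1,\dots,8$. Their exact values are

$$\begin{aligned}
C_{1111}&=0.78375,& C_{1112}&=-0.07375,& C_{1122}&=-0.02625,\\
C_{1123}&=-0.02875,& C_{9999}&=-0.5725,& C_{1199}&=-0.065,\\
C_{1299}&=-0.145,& C_{1129}&=-0.1875\,\tau,& C_{1119}&=C_{1999}=-1.0875\,\tau .
\end{aligned}$$

It follows that

$$\xi_{12}=1.725,\qquad\gamma_{12}=1.515,\qquad\xi_{19}=0.60125,\qquad\gamma_{19}=0.08125 .$$

All four numbers are positive, so every EML angle vanishes at $\boldsymbol G_*$.

*It is a strict local maximum.* Put $J(\boldsymbol G)=\sum_aC_{aaaa}$. After a counter-rotation by $\theta$, the pair $(a,b)$ contributes

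$$\tfrac34\gamma_{ab}+\tfrac14\operatorname{Re}(\xi_{ab}\,\mathrm e^{-4j\theta})$$

to $J$. Hence $\boldsymbol G_*$ is a critical point of $J$, and an EML step with $\gamma_{ab}>0$ never decreases $J$.

For skew-symmetric $\boldsymbol A$, expansion to second order gives

$$\mathcal H:=-\frac14\,\frac{\mathrm d^2}{\mathrm dt^2}J(\mathrm e^{t\boldsymbol A}\boldsymbol G_*)\Big|_{t=0}=\sum_{a,b,c}A_{ab}A_{ac}\,(C_{bbbc}-3C_{aabc}). \tag{13}$$

Let $\boldsymbol B$ be the leading $8\times8$ block of $\boldsymbol A$. For $i\le8$, put $\alpha_i=A_{9i}$ and $\sigma_i=\sum_lB_{il}$. Inserting the values above,

$$\mathcal H=0.24\|\boldsymbol\alpha\|^2+0.36125\Big(\sum_i\alpha_i\Big)^2+1.05\,\tau\,\boldsymbol\alpha^{\mathrm T}\boldsymbol\sigma+0.85\|\boldsymbol B\|_F^2+0.0125\|\boldsymbol\sigma\|^2 .$$

We have $\|\boldsymbol\sigma\|^2\le8\|\boldsymbol B\|_F^2$ and

$$8\,(1.05\,\tau)^2=0.7056<0.816=4\cdot0.24\cdot0.85 .$$

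So $\mathcal H$ is positive definite, and $\boldsymbol G_*$ is a strict local maximum of $J$.

*More sources.* For $q>9$, append sources with a common large kurtosis $\kappa$, and extend $\boldsymbol G_*$ by an identity block. All cumulants that link a new output to any other output vanish. In (13) the new entries of $\boldsymbol A$ therefore decouple from the old ones. Their quadratic form has diagonal coefficients at least $\kappa-O(1)$ and off-diagonal coefficients $O(1)$. For large $\kappa$, the form $\mathcal H$ is again positive definite and all $\xi_{ab}$ and $\gamma_{ab}$ are positive.

*The trap.* Choose a closed ball $\mathcal B_2$ about $\boldsymbol G_*$ on which $\boldsymbol G_*$ is the unique maximizer of $J$, and on which

$$\gamma_{ab}>0,\qquad \operatorname{Re}\xi_{ab}>0,\qquad g_{a9}^2<0.4$$

for all $a\ne b$. The EML steps are continuous on $\mathcal B_2$ and fix $\boldsymbol G_*$. So there is a smaller closed ball $\mathcal B_1$ about $\boldsymbol G_*$ that every step maps into the interior of $\mathcal B_2$.

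Pick $J_1$ strictly between $J(\boldsymbol G_*)$ and the maximum of $J$ on $\mathcal B_2\setminus\operatorname{int}\mathcal B_1$. The set

$$\{\boldsymbol G\in\mathcal B_2:\ J(\boldsymbol G)>J_1\}$$

is nonempty and open, and it lies in $\mathcal B_1$. Every step maps it into itself, because the step stays in $\mathcal B_2$ and does not decrease $J$.

Finally, fix a small closed ball $\mathcal B_0$ about $\boldsymbol G_*$ inside this set. The invariance of the set, and the fact that it contains $\mathcal B_0$, rest on finitely many strict inequalities over compact sets. Both therefore persist under all sufficiently small perturbations of the cumulant tensor. The interior of $\mathcal B_0$ is the required set of initial matrices. ∎
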